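# Short Proofs for Composing Global Solutions via Quadratic Forms in Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian (2024) showed that the $L_2$ loss of a 2-layer quadratic network on multiplication in a finite Abelian group is an explicit function of *sum potentials*. These are homomorphisms on a semi-ring of networks, so global solutions can be composed from smaller networks. We give a short, self-contained proof for every finite Abelian group and every width. We attach one quadratic form $Q_k$ to each output frequency $k$ and compare it with the monomial $X_kY_k$. The loss formula is then Parseval's identity for the difference, which replaces a fourth-moment calculation over sixteen cases. The order-6, order-4 and mixed order-4/6 constructions reduce to polarization identities. The same proof also gives a loss formula for weights with nonzero mean.

## 1 Introduction

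Modular addition is a standard test case for understanding what a trained network computes. Networks generalize on it long after fitting the data (Power et al., 2022), and they do so with Fourier features (Nanda et al., 2023; Gromov, 2023). The CoGS framework of Tian (2024) describes such solutions algebraically. Its main theorem (Theorem 1 there) writes the loss in terms of cubic sums over hidden nodes. These sums respect an addition and a multiplication of networks, and this leads to explicit networks of zero loss.

The original proof expands the squared norm first. Its quartic term is a sum over eleven indices, including a pair of hidden nodes. The sixteen assignments of four factors to two inputs are sorted into a vanishing class and three others. Each surviving class is factored again, and a term of indefinite sign is merged with part of another to form a square. The Fourier constructions are then checked against a table with nine potentials per generator.

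In this work, we expand the *residual* in an orthogonal basis before taking its norm. Every square in the loss formula is then the square of one Fourier coefficient. Pairs of hidden nodes, fourth moments and case distinctions never appear.

We prove the loss formula (Sec. 3), the semi-ring and homomorphism properties (Sec. 4), and all three families of global solutions with their free parameters (Sec. 5). The only outside fact we use is the orthogonality of characters. Tian's separate results on gradient dynamics and the experiments are not treated here.

## 2 Related Works

**Algebra of network weights**. The statements and constructions below are due to Tian (2024), apart from small extensions noted in the remarks. Our contribution is the shorter route to them, and our comparisons of proofs refer to that paper. Wang & Wang (2025) give a mean-field version of the loss formula and extend the semi-ring to measures. Our description of the semi-ring is the discrete case of theirs. He et al. (2026) quote Tian's formula in their study of training dynamics.

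**Fourier analysis of group tasks**. Kunin et al. (2025) compute the loss of neurons aligned with one frequency by trigonometric expansion. Closest to us in method, Marchetti et al. (2026) use harmonic analysis on general finite groups and split each neuron into a product term and a remainder that must cancel. Eqn. 4 below contains that split. They minimize the loss over aligned neurons, whereas Theorem 1 is an identity that assumes no alignment. Morwani et al. (2023) work with eight nodes per frequency, and Kam et al. (2026) verify an eight-node construction by differences of squares. We apply the same classical device to Tian's smaller solutions.

**Networks as polynomials**. Identifying a shallow polynomial network with a tuple of forms is standard (Kileel et al., 2019). Arjevani et al. (2025) study the inner product that data induce on such forms. They note that it is degenerate exactly when a nonzero form vanishes on the data. The mixed order-4/6 solution is an instance of this degeneracy.

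## 3 The $L_2$ Loss as a Distance between Quadratic Forms

**Basic character theory**. Let $G$ be an Abelian group of size $d$. Its characters $\phi_k$ are the homomorphisms from $G$ to the unit circle. We index them additively, so that $\phi_m\phi_n=\phi_{m+n}$, $\phi_0=1$ and $\phi_{-k}=\bar\phi_k$. They form an orthonormal basis of the functions on $G$ under the uniform average (Serre, 1977, §2.5 and §3.1). Hence the products $\phi_m(g)\phi_n(h)$ are orthonormal on $G\times G$.

**Notation**. We write $\boldsymbol\phi_k=[\phi_k(g)]_{g\in G}$, which has squared Euclidean norm $d$. The vector $\mathbf e_g$ is the one-hot encoding of $g$, and $P$ is the orthogonal projection onto vectors of zero mean. The symbol $\mathbb E$ averages over all $(g,h)\in G\times G$, and $\mathbb I$ is the indicator function.

**Problem Setup**. A network with $q$ hidden nodes has weights $\mathbf w_{aj},\mathbf w_{bj},\mathbf w_{cj}\in\mathbb R^d$ for $1\le j\le q$. Its output and loss are

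$$
\mathbf o(g,h)=\sum_j \mathbf w_{cj}\big(\mathbf w_{aj}^\top\mathbf e_g+\mathbf w_{bj}^\top\mathbf e_h\big)^2,\qquad
\ell=\mathbb E\,\Big\|P\Big(\frac{\mathbf o(g,h)}{2d}-\mathbf e_{gh}\Big)\Big\|^2. \tag{1}
$$

The average is the normalization used in Tian's theorem and its proof. As there, the weights have zero mean:

$$
\mathbf w_{aj}=\sum_{k\ne0}z_{akj}\boldsymbol\phi_k,\qquad
\mathbf w_{bj}=\sum_{k\ne0}z_{bkj}\boldsymbol\phi_k,\qquad
\mathbf w_{cj}=\sum_{k\ne0}z_{ckj}\bar{\boldsymbol\phi}_k. \tag{2}
$$

They are real exactly when $z_{p,-k,j}=\bar z_{pkj}$ for all $p,k,j$. We identify the network with $\mathbf z=\{z_{pkj}\}$ and call it a *global solution* if $\ell=0$.

**Potentials**. For $p\in\{a,b\}$, put

$$
r_{mnk}=\sum_j z_{amj}z_{bnj}z_{ckj},\qquad
r_{pmnk}=\sum_j z_{pmj}z_{pnj}z_{ckj},\qquad
s_{pmk}=\sum_n r_{p,n,m-n,k}. \tag{3}
$$

Terms that would involve a coefficient $z$ of frequency $0$ are omitted. The index $m$ of $s_{pmk}$ may be $0$.

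**Definition 1 (Output forms).** Take indeterminates $X_m,Y_m$ for $m\neq0$. The *pre-activation* of node $j$ is $L_j=\sum_m(z_{amj}X_m+z_{bmj}Y_m)$. For $k\ne0$, the *output form* is

$$
Q_k(\mathbf z):=\frac12\sum_j z_{ckj}L_j^2
=\sum_{m,n}\Big(r_{mnk}X_mY_n+\tfrac12 r_{amnk}X_mX_n+\tfrac12 r_{bmnk}Y_mY_n\Big). \tag{4}
$$

For a polynomial $F$, let $F[g,h]$ be its value at $X_m=\phi_m(g)$, $Y_m=\phi_m(h)$.

Thus $L_j[g,h]$ is the actual input to node $j$. The main theorem says that the task at frequency $k$ is to compute $X_kY_k$.

**Theorem 1 (Loss formula; Tian, 2024, Theorem 1).** *For every finite Abelian group, every width and all weights as in Eqn. 2,*

$$
\ell=\frac1d\sum_{k\ne0}\mathbb E\,\big|(Q_k-X_kY_k)[g,h]\big|^2=\frac1d\sum_{k\ne0}\ell_k+\frac{d-1}{d}, \tag{5}
$$

*where*

$$
\ell_k=-2r_{kkk}+\sum_{m,n}|r_{mnk}|^2+\frac14|s_{a0k}+s_{b0k}|^2+\frac14\sum_{m\ne0}\sum_{p\in\{a,b\}}|s_{pmk}|^2 .
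$$

The proof is in Appendix A. It also explains why $m=0$ is special. The constant is the only character that functions of $g$ and functions of $h$ have in common, so its two coefficients are added before squaring.

Tian's sufficient condition for a global solution asks that $r_{kkk}=1$ for all $k\neq0$ and that all other $r_{mnk}$ and $r_{pmnk}$ vanish. It has a compact restatement.

**Lemma 1 (Conditions for global solutions).** *A network is a global solution if and only if $Q_k$ and $X_kY_k$ agree on all inputs $(g,h)$, for every $k\ne0$. It meets the sufficient condition if and only if $Q_k=X_kY_k$ as polynomials, for every $k\ne0$.*

## 4 The Weight Space as a Monoid Semi-ring

Let $\mathcal Z$ be the set of networks of all widths, taken up to permutation of hidden nodes. The *order* of a network is its width.

**Definition 2 (Operations).** The sum $\mathbf z+\mathbf z'$ lists the nodes of both networks. The product $\mathbf z*\mathbf z'$ lists the entrywise products of each node of $\mathbf z$ with each node of $\mathbf z'$. For real $\lambda$, the network $\lambda\mathbf z$ has all entries multiplied by $\lambda$.

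**Definition 3 (Sum potentials and units).** A *sum potential* is the sum, over the nodes of a network, of a fixed monic monomial in the entries of a node. A network $\mathbf y$ is a *unit* if $r_{kkk}(\mathbf y)=1$ for all $k\ne0$.

**Theorem 2 (Tian, 2024, Theorems 2 and 3).** *The operations $+$ and $*$ make $\mathcal Z$ a commutative semi-ring, and each sum potential is a semi-ring homomorphism $\mathcal Z\to\mathbb C$.*

In particular, $r_{mnk}$ and $r_{pmnk}$ are homomorphisms. So a monomial occurs in $Q_k(\mathbf z*\mathbf z')$ exactly when it occurs in both $Q_k(\mathbf z)$ and $Q_k(\mathbf z')$. This is how partial solutions compose: each factor removes some unwanted monomials.

## 5 Global Solutions from Polarization

**Single-frequency nodes**. Let $K_+$ contain one frequency from each pair $\{k,-k\}$ with $k\neq-k$. Let $K_2$ be the set of nonzero $k$ with $k=-k$. For odd $d$, the set $K_2$ is empty and $|K_+|=(d-1)/2$.

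Write $[\alpha,\beta,\gamma]_k$ for the node whose $(a,b,c)$ entries are $(\alpha,\beta,\gamma)$ at $k$, their conjugates at $-k$, and zero elsewhere. For $k\in K_2$ the entries must be real. With $\omega=e^{2\pi\mathrm i/3}$ and $|\nu|=|\xi|=1$, Tian's building blocks are

$$
\begin{aligned}
\mathbf z^{(k)}_{\rm syn}&=\textstyle\sum_{t=0}^2[\omega^t,\omega^t,\omega^t]_k,\\
\mathbf z^{(k)}_\nu&=[1,1,1]_k+[\nu,-\nu,-\bar\nu^2]_k,\\
\mathbf z^{(k)}_\xi&=[1,1,1]_k+[\xi,-\mathrm i\bar\xi,\mathrm i]_k .
\end{aligned}
$$

The parameters $\nu$ and $\xi$ may depend on $k$.

**Corollary 1 (Order 6).** *For any order-1 units $\mathbf y_k$, the network*

$$
\mathbf z_{F6}=6^{-1/3}\sum_{k\in K_+}\mathbf z^{(k)}_{\rm syn}*\mathbf z^{(k)}_\nu*\mathbf y_k\;+\;2^{-1/3}\sum_{k\in K_2}\mathbf z^{(k)}_{\nu=1}
$$

*meets the sufficient condition. For odd $d$ its order is $3(d-1)$.*

The factorization $6=3\times2$ has a direct meaning. Three real nodes compute one complex square, and two squares compute one product.

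**Using the data**. Put $N_k=X_kX_{-k}+Y_kY_{-k}$. These polynomials differ for distinct $k\in K_+$, but each equals $2$ on every input. This allows a smaller solution.

**Corollary 2 (Order 4).** *For $k\in K_+$, the network $\mathbf z^{(k)}_{F4}=\mathbf z^{(k)}_{\nu=\mathrm i}*\mathbf z^{(k)}_\xi$ has*

$$
Q_k=4X_kY_k+2(1+\mathrm i)N_k .
$$

*Thus it meets all vanishing requirements of the sufficient condition except those on the potentials $r_{p,m,-m,\pm k}$.*

**Corollary 3 (Mixed order 4/6).** *Let $d$ be odd and $k_0\in K_+$. Obtain $\hat{\mathbf z}$ from $\mathbf z^{(k_0)}_{\rm syn}*\mathbf z^{(k_0)}_{\nu=1}$ by setting $z_{ckj}=\bar z_{c,-k,j}=-(1+\mathrm i)/2$ for all six nodes and all $k\in K_+\setminus\{k_0\}$. Then*

$$
\mathbf z_{F4/6}=6^{-1/3}\hat{\mathbf z}+4^{-1/3}\sum_{k\in K_+\setminus\{k_0\}}\mathbf z^{(k)}_{F4}
$$

*is a global solution of order $2d$. All its sums $s_{p0k}$ vanish, but for $d\ge5$ it violates the sufficient condition.*

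**Memorization**. For $x\in G$, let $\mathbf u_x$ be the node with entries $(\phi_k(x),1,\bar\phi_k(x))$ at every $k\ne0$. Let $\mathbf v_x$ be the node with entries $(1,\phi_k(x),\bar\phi_k(x))$. Put $\mathbf z_\alpha=\sum_x\mathbf u_x$ and $\mathbf z_\beta=\sum_x\mathbf v_x$.

**Corollary 4 (Memorization).** *The network $\mathbf z_M=d^{-2/3}(\mathbf z_\alpha*\mathbf z_\beta)$ has order $d^2$ and meets the sufficient condition.*

*Remarks.* For cyclic $G$ these are Corollaries 2, 4, 5 and 3 of Tian (2024), in that order. The appendix there gives the constant in Corollary 3 as $-(1+\mathrm i)/3$. That value balances the two summands before rescaling. With the factors $6^{-1/3}$ and $4^{-1/3}$ in place, the constant must be $-(1+\mathrm i)/2$.

## 6 Conclusion and future work

The sum potentials in the loss are the coefficients of the forms $Q_k$, and the loss measures the distance from $Q_k$ to $X_kY_k$ on the data. The order-6 and memorization solutions make the two polynomials equal. The mixed solution makes them differ by a polynomial that vanishes on the data.

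**Incomplete training sets**. The proof of the first equality in Eqn. 5 works one input at a time, so that equality holds for any distribution of training pairs. With fewer pairs, more quadratic forms can vanish on the data. It would be interesting to know which of them a narrow network can exploit.

## Appendix A: The Loss Formula (Proof)

**Proof of Theorem 1.** By Eqns. 1, 2 and 4, and by the expansion of $\mathbf e_{gh}$ in characters,

$$
\frac{P\,\mathbf o(g,h)}{2d}=\frac1d\sum_{k\ne0}Q_k[g,h]\,\bar{\boldsymbol\phi}_k,\qquad
P\,\mathbf e_{gh}=\frac1d\sum_{k\ne0}\phi_k(g)\phi_k(h)\,\bar{\boldsymbol\phi}_k .
$$

The $\bar{\boldsymbol\phi}_k$ are orthogonal with squared norm $d$. Subtracting and taking the mean squared norm gives the first equality in Eqn. 5.

Now evaluate Eqn. 4 at $(g,h)$, using $\phi_m\phi_n=\phi_{m+n}$:

$$
\begin{aligned}
(Q_k-X_kY_k)[g,h]={}&\sum_{m,n\ne0}\big(r_{mnk}-\mathbb I(m=n=k)\big)\phi_m(g)\phi_n(h)\\
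&+\frac{s_{a0k}+s_{b0k}}2+\sum_{m\ne0}\frac{s_{amk}}2\phi_m(g)+\sum_{m\ne0}\frac{s_{bmk}}2\phi_m(h).
\end{aligned}
$$

The functions on the right are distinct members of the orthonormal family $\{\phi_m(g)\phi_n(h)\}$. So the mean square is the sum of the squared moduli of the coefficients. Since $|r_{kkk}-1|^2=|r_{kkk}|^2-2\operatorname{Re}r_{kkk}+1$, this sum is $1+\operatorname{Re}\ell_k$. Add over $k\ne0$. The real part can be dropped because $r_{-k,-k,-k}=\bar r_{kkk}$ makes $\sum_{k\neq0}\ell_k$ real. ∎

**Proof of Lemma 1.** The first claim follows from the first equality in Eqn. 5. For the second, compare coefficients in Eqn. 4, using $r_{pmnk}=r_{pnmk}$. ∎

*Remarks.* For arbitrary real weights, allow frequency $0$ in Eqns. 2 and 3 and in $L_j$. The projection $P$ removes the constant part of $\mathbf w_{cj}$, so the first step of the proof is unchanged. Reading off the coefficient of $\phi_m(g)\phi_n(h)$ for all $m,n$ gives

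$$
\ell=\frac1d\sum_{k\ne0}\sum_{m,n}\Big|r_{mnk}-\mathbb I(m=n=k)+\tfrac12\mathbb I(n=0)\,s_{amk}+\tfrac12\mathbb I(m=0)\,s_{bnk}\Big|^2 .
$$

## Appendix B: The Semi-ring (Proof)

**Proof of Theorem 2.** Entrywise multiplication preserves the condition $z_{p,-k}=\bar z_{pk}$. So single nodes form a commutative monoid, whose identity is the all-ones node $\mathbf 1$.

A network up to permutation is a finite formal sum of nodes, and $(\sum_i\mathbf u_i)*(\sum_j\mathbf v_j)=\sum_{i,j}\mathbf u_i\mathbf v_j$. This product distributes over sums and inherits associativity, commutativity and the identity from the monoid. The empty network is the zero.

A monic monomial $\mu$ satisfies $\mu(\mathbf 1)=1$ and $\mu(\mathbf u\mathbf v)=\mu(\mathbf u)\mu(\mathbf v)$. Its sum over nodes is additive by definition. It is multiplicative because $\sum_{i,j}\mu(\mathbf u_i\mathbf v_j)=\sum_i\mu(\mathbf u_i)\sum_j\mu(\mathbf v_j)$. ∎

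## Appendix C: The Global Solutions (Proof)

For a polynomial $F$, obtain $\bar F$ by conjugating its coefficients and replacing each $X_m,Y_m$ by $X_{-m},Y_{-m}$. Write $|F|^2=F\bar F$. Definition 1 gives

$$
Q_k(\mathbf z+\mathbf z')=Q_k(\mathbf z)+Q_k(\mathbf z'),\qquad Q_k(\lambda\mathbf z)=\lambda^3Q_k(\mathbf z),\qquad Q_{-k}=\bar Q_k .
$$

It therefore suffices to compute $Q_k$ for $k\in K_+\cup K_2$. Nodes with $z_{ckj}=0$ do not contribute to it. When $k$ is fixed, we abbreviate $X=X_k$ and $Y=Y_k$.

**Proof of Corollary 1.** For any linear form $S$ we have $(\omega^tS+\bar\omega^t\bar S)^2=\omega^{2t}S^2+2|S|^2+\omega^t\bar S^2$. Since $1+\omega+\omega^2=0$,

$$
\sum_{t=0}^2\omega^t(\omega^tS+\bar\omega^t\bar S)^2=3S^2,\qquad
\sum_{t=0}^2(\omega^tS+\bar\omega^t\bar S)^2=6|S|^2. \tag{6}
$$

Let $k\in K_+$. The six nodes of $\mathbf z^{(k)}_{\rm syn}*\mathbf z^{(k)}_\nu$ have pre-activations $\omega^tS+\bar\omega^t\bar S$. Three have $S=X+Y$ and output coefficient $\omega^t$. The other three have $S=\nu(X-Y)$ and output coefficient $-\bar\nu^2\omega^t$. By the first identity in Eqn. 6,

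$$
Q_k=\tfrac32\big((X+Y)^2-(X-Y)^2\big)=6XY .
$$

By Theorem 2, multiplying this block by a unit changes none of its output forms.

For $k\in K_2$, the two nodes of $\mathbf z^{(k)}_{\nu=1}$ give $Q_k=\frac12\big((X+Y)^2-(X-Y)^2\big)=2XY$. Rescaling and adding the blocks gives $Q_k(\mathbf z_{F6})=X_kY_k$ for all $k\ne0$. Lemma 1 applies. ∎

**Proof of Corollary 2.** Put $U=\alpha X+\bar\beta\bar Y$. The two nodes of

$$
\mathbf z^{(k)}_{\nu=\mathrm i}*[\alpha,\beta,\gamma]_k=[\alpha,\beta,\gamma]_k+[\mathrm i\alpha,-\mathrm i\beta,\gamma]_k
$$

have pre-activations $U+\bar U$ and $\mathrm i(U-\bar U)$. Together they contribute $2\gamma|U|^2$ to $Q_k$. The nodes of $\mathbf z^{(k)}_\xi$ have $(U,\gamma)=(X+\bar Y,\,1)$ and $(\xi(X+\mathrm i\bar Y),\,\mathrm i)$. Hence

$$
Q_k=2(N_k+XY+\bar X\bar Y)+2\mathrm i\,(N_k-\mathrm iXY+\mathrm i\bar X\bar Y)=4XY+2(1+\mathrm i)N_k. \qquad∎
$$

**Proof of Corollary 3.** The new entries change neither the pre-activations nor $Q_{k_0}$. So $Q_{k_0}(\mathbf z_{F4/6})=X_{k_0}Y_{k_0}$, as in Corollary 1.

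Let $k\in K_+\setminus\{k_0\}$ and $\kappa=-(1+\mathrm i)/2$. The second identity in Eqn. 6 gives

$$
Q_k(\hat{\mathbf z})=3\kappa\big(|X_{k_0}+Y_{k_0}|^2+|X_{k_0}-Y_{k_0}|^2\big)=6\kappa N_{k_0}.
$$

Together with Corollary 2, this yields

$$
Q_k(\mathbf z_{F4/6})=X_kY_k+\frac{1+\mathrm i}2\,(N_k-N_{k_0}).
$$

The last term vanishes on every input, so $\ell=0$ by Lemma 1. Its coefficients give $r_{p,k,-k,k}=-r_{p,k_0,-k_0,k}=(1+\mathrm i)/2$. These potentials cancel in $s_{p0k}$ but violate the sufficient condition, and such a $k$ exists when $d\ge5$. The order is $6+4(d-3)/2=2d$. ∎

**Proof of Corollary 4.** This is Tian's argument, written with output forms. Orthogonality of characters gives

$$
Q_k(\mathbf z_\alpha)=\frac12\sum_{x\in G}\bar\phi_k(x)\Big(\sum_m\phi_m(x)X_m+\sum_nY_n\Big)^2
=d\,X_k\sum_nY_n+\frac d2\sum_{m+n=k}X_mX_n .
$$

The form $Q_k(\mathbf z_\beta)$ is the same with $X$ and $Y$ exchanged. The only monomial the two share is $X_kY_k$, with coefficient $d$ in each. By Theorem 2, $Q_k(\mathbf z_\alpha*\mathbf z_\beta)=d^2X_kY_k$. So $Q_k(\mathbf z_M)=X_kY_k$, and Lemma 1 applies. ∎
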